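\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\kl}{kl}
\newcommand{\loglog}{\log\log}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Lavg}{\Lambda_{\mathrm{avg}}}
\newcommand{\search}{\texttt{Search}}
\newcommand{\refine}{\texttt{Refine}}
\newcommand{\acr}{\texttt{ACR}}
\newcommand{\bacr}{\texttt{ACR2}}

\begin{document}

\title{The Minimax Rate of Active Convex Regression in Sup Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation in sup norm of a convex function on $[0,1]^d$ from noisy evaluations at sequentially chosen points. For $d=1$, \citet{simchowitz} gave upper and lower bounds on the sample complexity that can differ by a factor $\log(1/\epsilon)$, and conjectured that the lower bound is the more accurate one. We settle this question. For a Lipschitz function that $N$ affine pieces approximate within $\epsilon$, order $N\big(\log(N/\delta)+\loglog(1/\epsilon)\big)/\epsilon^2$ samples suffice, without knowledge of $N$. The first term is their lower bound, and we show that the second cannot be removed. With a budget of $T$ samples, the minimax error over convex functions with $k$ pieces is of order $\sqrt{k(\log k+\loglog T)/T}$. The iterated logarithm persists in higher dimension: for all fixed $d\geq1$ and $k\geq2$, the minimax error is of order $\sqrt{\loglog T/T}$. Our algorithms build on the log-sets that \citet{cheshire} introduced for concave thresholding bandits.
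\end{abstract}

\section{Introduction}\label{sec:intro}

In active convex regression, a learner evaluates an unknown convex function $f$ in noise at points of its choice, and then outputs an estimate of the whole function. The error is measured in sup norm. For this loss the choice of points matters a great deal. On a uniform grid of $T$ points in $[0,1]$, even Lipschitz functions with a few affine pieces cannot be estimated faster than $T^{-1/3}$, while sequential sampling achieves $T^{-1/2}$ up to logarithms \citep{simchowitz}. Our purpose is to determine these logarithms.

Our starting point is the concave thresholding bandit of \citet{cheshire}, where the goal is to find one level set of a concave sequence. They observed that improving the accuracy by a constant factor only requires the \emph{order of magnitude} of the distance from the crossing point to the current endpoint. It is therefore enough to search a geometric grid, which they call a log-set. They do so with a binary search that tolerates a constant fraction of wrong steps, and repeat it in phases whose costs form a geometric series. We carry this idea over to the estimation of the whole function, in three settings.

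\paragraph{Univariate case.} Sup norm rates under passive designs are given by \citet{dumbgen}. The best results we know for sequential designs are those of \citet{simchowitz}, who build on \citet{cai}. Let $N$ be the number of affine pieces needed to approximate $f$ within $\epsilon$. Their lower bound on the number of samples, at accuracy $\epsilon$ and confidence $1-\delta$, is of order $N\log(N/\delta)/\epsilon^2$. In their upper bound, $N$ is replaced by a larger quantity $\Lavg$, which is of order $\log(1/\epsilon)$ for a function with a single kink. They conjecture that the lower bound is the more accurate of the two (see their comparison of the two bounds and their Remark A.1).

We prove that their lower bound is attained up to an additive term $N\loglog(1/\epsilon)/\epsilon^2$, and that this term is necessary in the minimax sense.

\paragraph{Arbitrary dimension.} Fitting a maximum of $k$ affine functions is known as max-affine regression. It has been studied under random designs, for the $L_2$ loss and for parameter recovery \citep{balazs,ghosh}. We are not aware of a sharp rate for sequential designs in sup norm when $d\geq2$. Here the points are no longer ordered, so binary search does not apply. The cells on which $f$ is affine may also be very thin, with unknown orientation.

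We prove that, for fixed $d$ and $k\geq 2$, the minimax error is nevertheless of order $\sqrt{\loglog T/T}$. In particular the power of $\loglog T$ does not grow with $d$.

\paragraph{Bivariate case.} The constant in the last rate is polynomial in $k$, with an exponent that we do not optimise. For $d=2$ planarity gives more. We determine the sample complexity, jointly in $k$, $\epsilon$ and $\delta$, up to a factor $\loglog(1/\epsilon)$.

\begin{table}[h]
\centering
\def\arraystretch{1.7}
\begin{tabular}{c||c|c|c|c}
 & \multicolumn{2}{c|}{\citet{simchowitz}} & \multicolumn{2}{c}{This paper}\\ \hline
 & Lower & Upper & Lower & Upper\\ \hline\hline
$d=1$ & $k\log(k/\delta)/\epsilon^2$ & $Q\log(1/\epsilon)$ & $Q$ & $Q$\\
$d=2$ & -- & -- & $Q$ & $Q\loglog(1/\epsilon)$\\
any fixed $d$ & -- & -- & $Q$ & $k^{2d+3}Q$
\end{tabular}
\caption{Order of the sample complexity for Lipschitz convex functions with $k$ affine pieces, where $Q=k\big(\log(k/\delta)+\loglog(1/\epsilon)\big)/\epsilon^2$, $k\geq2$ and $\epsilon\leq1/(12k^2)$. Constants depend only on $d$.}
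\label{tab:rates}
\end{table}

\paragraph{Organisation of the paper.} Table~\ref{tab:rates} collects the bounds. Section~\ref{sec:prob} sets up the problem, Section~\ref{sec:rates} states the theorems and compares them with earlier work, and Section~\ref{sec:alg} gives the algorithms. General noise levels, all proofs and some further discussion are in the appendix.

\section{Problem formulation}\label{sec:prob}

Let $f:[0,1]^d\to[0,1]$ be continuous and convex. At time $t$ the learner picks a point $x_t$, using past observations and possibly extra randomness, and observes $Y_t=f(x_t)+\xi_t$. Given the past and $x_t$, the noise $\xi_t$ is centred and $1$-sub-Gaussian. Our upper bounds hold for any such noise, and our lower bounds use standard Gaussian noise. The learner ends by returning a function $\hat f$. We write $\|\cdot\|$ for the sup norm and take $\epsilon,\delta\in(0,1/4]$ throughout.

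\paragraph{Complexity of a function.} A function \emph{has $k$ pieces} if it is the maximum of $k$ affine functions, repetitions allowed. Define
\begin{align*}
N(f,\epsilon)&=\min\{k:\ \|f-g\|\leq\epsilon\text{ for some $g$ with $k$ pieces}\},\\
G(f,\epsilon)&=\min\{G\geq1:\ \|f-g\|\leq\epsilon\text{ for some convex $G$-Lipschitz $g$}\}.
\end{align*}
Both are finite, even if $f$ is not Lipschitz.

\paragraph{Piecewise affine classes.} Let $\cF_{d,k}$ be the set of functions $f:[0,1]^d\to[0,1]$ with $k$ pieces, each piece having a gradient of Euclidean norm at most $1$.

\paragraph{Sample complexity and minimax error.} A strategy is \emph{$(\epsilon,\delta)$-correct} on a class $\cF$ if $\PP_f(\|\hat f-f\|\leq\epsilon)\geq1-\delta$ for all $f\in\cF$. Let $T^*(\cF,\epsilon,\delta)$ be the smallest budget for which such a strategy exists. The minimax error with budget $T$ is
\[
R_T^*(\cF)=\inf_{\text{strategies}}\ \sup_{f\in\cF}\ \EE_f\|\hat f-f\|.
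\]
The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. Unless stated otherwise, $a\asymp b$ means $ca\leq b\leq Ca$.

\section{Minimax rates for active convex regression}\label{sec:rates}

The first two theorems concern $d=1$. They are proved in Appendix~\ref{app:uni}.

\begin{theorem}\label{thm:uni}
Let $k\geq2$. If $\epsilon\leq1/(12k^2)$, then
\[
T^*(\cF_{1,k},\epsilon,\delta)\asymp\frac{k}{\epsilon^2}\Big(\log\frac k\delta+\loglog\frac1\epsilon\Big).
\]
If $T\geq 200$ and $k^5\leq T/\log T$, then
\[
R_T^*(\cF_{1,k})\asymp\sqrt{\frac{k(\log k+\loglog T)}{T}}.
\]
Both rates are achieved by the algorithm \acr{} of Section~\ref{sec:alg}.
\end{theorem}

The restriction on $k$ loses nothing essential, since $O(\epsilon^{-1/2})$ pieces approximate any $1$-Lipschitz convex function within $\epsilon$ \citep{rote}.

For fixed $k$, the previous bounds on the error were $1/\sqrt T$ from below and $\sqrt{\log T\loglog T/T}$ from above \citep{simchowitz}. \citet{cheshire} cite that work for comparison, and read its logarithms as a sign that the whole function is harder to estimate than one level set. By Theorem~\ref{thm:uni}, a function with a bounded number of pieces can be estimated at the rate $\sqrt{\loglog T/T}$ that they obtain for one level set. Finding a near-minimiser is strictly easier: \citet{carpentier}, also using a geometric grid, obtain the rate $1/\sqrt T$.

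Iterated logarithms are known in two neighbouring problems. They appear in the passive $L_2$ risk for piecewise constant monotone signals and for shape-constrained splines \citep{gao,shen}. They also appear in the lower bound of \citet{daskalakis} for approximating a convex curve without noise.

The upper bound holds function by function, with no prior information.

\begin{theorem}\label{thm:adapt}
Let $f:[0,1]\to[0,1]$ be continuous and convex, and set $N=N(f,\epsilon)$ and $G=G(f,\epsilon/240)$. With probability at least $1-\delta$, the algorithm \acr{}, given only $\epsilon$ and $\delta$, returns $\hat f$ with $\|\hat f-f\|\leq\epsilon$ and uses at most
\[
C\,\frac{N}{\epsilon^2}\Big(\log\frac N\delta+\loglog\frac G\epsilon\Big)
\]
samples.
\end{theorem}

Up to a constant change of accuracy, the upper bound of \citet{simchowitz} is of order
\begin{equation}\label{eq:old}
\frac{\Lavg}{\epsilon^2}\Big(\log\frac{\Lavg}\delta+\loglog\frac1\epsilon\Big).
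\end{equation}
Theorem~\ref{thm:adapt} replaces the leading factor $\Lavg$ by $N$; see Appendix~\ref{app:disc}. Their lower bound shows that order $N\log(N/\delta)/\epsilon^2$ samples are needed even when the target is known to lie within $O(\epsilon)$ of $f$; see Remark~\ref{rem:local}. So Theorem~\ref{thm:adapt} confirms their conjecture up to an additive iterated logarithm. It matches their lower bound as soon as $N/\delta\geq\log(G/\epsilon)$. Theorem~\ref{thm:uni} shows that the additive term is needed already for two pieces.

The next theorem treats all dimensions, and is proved in Appendix~\ref{app:multi}.

\begin{theorem}\label{thm:multi}
Let $d\geq1$, $k\geq2$ and $T\geq200$. With constants depending only on $d$ and $k$,
\[
R_T^*(\cF_{d,k})\asymp\sqrt{\frac{\loglog T}{T}}.
\]
Moreover, let $f:[0,1]^d\to[0,1]$ be continuous, convex, and within $\epsilon/(240d)$ of a function with $k$ pieces whose gradients have norm at most $G$, where $G\geq 1$. With probability at least $1-\delta$, the algorithm \acr{}, given only $\epsilon$ and $\delta$, returns $\hat f$ with $\|\hat f-f\|\leq\epsilon$ and uses at most
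\[
C\,\frac{k^{2d+4}}{\epsilon^2}\Big(\log\frac k\delta+\loglog\frac G\epsilon\Big)
\]
samples.
\end{theorem}

The theorem assumes no separation between the pieces and no lower bound on the size of their cells. Such conditions are standard in parameter recovery \citep{ghosh}. Small cells are precisely what produces the iterated logarithm in the lower bound.

Finally, Appendix~\ref{app:bi} sharpens the dependence on $k$ in the plane.

\begin{theorem}\label{thm:bi}
Let $k\geq2$, $\epsilon\leq1/(12k^2)$ and $Q=k\big(\log(k/\delta)+\loglog(1/\epsilon)\big)/\epsilon^2$. Then
\[
c\,Q\leq T^*(\cF_{2,k},\epsilon,\delta)\leq C\,Q\loglog(1/\epsilon).
\]
The upper bound is achieved by the algorithm \bacr{} of Section~\ref{sec:alg}, and holds for all $\epsilon\leq1/4$.
\end{theorem}

\section{Minimax optimal algorithms}\label{sec:alg}

The algorithms work in phases, each of which halves the error. We first describe what is done on one simplex. Throughout,
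\[
\eta=\frac1{240d}.
\]

\subsection{Refinement on a simplex}

In the \emph{local problem}, we are given a $d$-dimensional simplex $\Delta$ and can evaluate a concave function $\varphi:\Delta\to[0,1]$ with $s^2$-sub-Gaussian noise. The aim is to estimate $\varphi$ within $1/12$ in sup norm.

\paragraph{Log-set and candidates.} \citet{cheshire} place their log-set on the arms. We place it on the coefficients of the affine pieces, where it makes sense in any dimension. Let
\[
\mathcal S=\{\eta(1+\eta)^a:\ a=0,1,2,\dots\}.
\]
A \emph{$k$-candidate} is a function $\psi=\min(1,\ell_1,\dots,\ell_k)$ on $\Delta$, where each $\ell_j$ is affine and takes values in $\mathcal S$ at the $d+1$ vertices. We index candidates by their $k(d+1)$ exponents $a$. The prior weight $\pi(\psi)$ is the product of $1/((a+1)(a+2))$ over these exponents, so the weights sum to $1$.

\paragraph{Check sets.} A finite family of hyperplanes cuts $\Delta$ into closed $d$-dimensional polytopes, called cells. Suppose that a function $\psi$ has oscillation (maximum minus minimum) at most $\eta$ on every cell. Then the set of all vertices and centroids of the cells is a \emph{check set} for $\psi$.

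A concave function that is close to $\psi$ on a check set is close to it everywhere (Lemma~\ref{lem:check}). Moreover, every weighted average of $k$-candidates has a check set whose size is bounded in terms of $k$ and $d$ alone (Lemma~\ref{lem:mesh}). These two facts take the place of the ordering of the arms.

\paragraph{\search{} algorithm.} The inputs are $k\geq1$ and $\beta\in(0,1/4]$. Start with weights $w=\pi$ on the $k$-candidates and an empty list. Round $t=1,2,\dots$ goes as follows.
\begin{enumerate}
\item Let $\psi_t=\sum_\psi w(\psi)\psi/\sum_\psi w(\psi)$, and let $X_t$ be a smallest check set for $\psi_t$.
\item Sample each $x\in X_t$ a total of $\lceil2s^2\eta^{-2}\log(32|X_t|/\eta)\rceil$ times. Let $\hat\varphi(x)$ be the mean of these fresh samples, clipped to $[0,1]$.
\item (\emph{Correction}) If $|\hat\varphi(x)-\psi_t(x)|>5\eta$ for some $x\in X_t$, pick one such $x$. Halve $w(\psi)$ for every candidate with $|\psi(x)-\hat\varphi(x)|>4\eta$.
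\item (\emph{Vote}) Otherwise, append $\psi_t$ to the list.
\item If the list has more than $t/2+2\log(1/\beta)$ entries, stop and return their pointwise median.
\end{enumerate}
Each round is reliable only with constant probability, and a median absorbs the errors. This is how \citet{cheshire} avoid a union bound over the steps of their search, following the binary search with corrections of \citet{feige}. The update is the weighted majority rule of \citet{littlestone}; see \citet{karp} and \citet{nowak} for multiplicative weights in noisy search. Testing an aggregate hypothesis on a small certificate is an idea from exact learning \citep{hegedus,hellerstein}.

\paragraph{\refine{} algorithm.} The only input is $\beta$. For every $k\geq1$, run a copy of \search{} with parameters $k$ and $\beta/(k(k+1))$. Interleave the copies by executing round $t$ of copy $k$ at time $tk^{d+2}$, breaking ties by $k$. Return the output of the first copy that stops.

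\subsection{Univariate case and arbitrary dimension}

The algorithm \acr{} (Active Convex Regression) takes $\epsilon$ and $\delta$ as inputs. Set
\[
\epsilon_i=2^{-i-1},\qquad M=\min\{i:\epsilon_i\leq\epsilon\},\qquad\delta_i=4^{i-M}\delta,\qquad f_0\equiv\tfrac12 .
\]
Phase $i=0,\dots,M-1$ has two steps.
\begin{enumerate}
\item (\emph{Merge}) Find a function $g_i$ with as few pieces as possible such that $\|g_i-f_i\|\leq2\epsilon_i$. If there is none, stop and return $f_i$. Cut $[0,1]^d$ into as few simplices as possible, with disjoint interiors, on each of which $g_i$ is affine. Let $S_i$ be their number.
\item (\emph{Refine}) On each simplex, run \refine{} with $\beta=\delta_i/S_i$ on the function
\begin{equation}\label{eq:phi}
\varphi=\frac{g_i+3\epsilon_i-f}{6\epsilon_i},
\end{equation}
for which $s=1/(6\epsilon_i)$. If $\tilde\varphi$ is the output, set $f_{i+1}=g_i+3\epsilon_i-6\epsilon_i\tilde\varphi$ on that simplex. On shared boundaries use any of the available values.
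\end{enumerate}
The algorithm returns $f_M$. When it is run with a fixed budget and the budget runs out, it returns the last $f_i$ that it has completed.

The merge step uses no samples. It discards the previous subdivision, so that the cuts made near a kink do not accumulate over the phases.

\subsection{Bivariate case}

The algorithm \bacr{} is \acr{} with a different second step. It uses a second log-set, this time on the points, to isolate the vertices of the cells of $f$.

Let $\Lambda=4/\epsilon$, and let $J$ be the smallest power of two with $(1+\eta/8)^{1-J}\leq\eta/(8\Lambda)$. The points $0$ and $(1+\eta/8)^{-j}$, $0\leq j<J$, cut $[0,1]$ into $J$ intervals. For $0\leq h\leq\log_2J$, group them into $2^h$ blocks of $J2^{-h}$ consecutive intervals. A \emph{box of depth $h$} in a triangle $\Delta$ is a set with non-empty interior obtained by restricting each of the three barycentric coordinates to one block. It is a convex polygon with at most six sides. For $h<\log_2J$ it is the union of at most eight boxes of depth $h+1$, its children.

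In phase $i$, we process every triangle of the merge step as a box of depth $0$. To process a box:
\begin{enumerate}
\item Cut it into at most four triangles. On each, run \search{} on the function \eqref{eq:phi} with $k=k_0$, for at most $t(k_0,\Lambda,\beta)$ rounds. The $j$-th call of the phase uses $\beta=\delta_i/(j(j+1))$.
\item If all these calls stop, define $f_{i+1}$ on the box from their outputs, as in \acr{}. Otherwise process the children of the box. If it has none, stop and return $f_i$.
\end{enumerate}
Here $k_0$ is the constant of Lemma~\ref{lem:easy}, and $t(\cdot)$ is defined in Proposition~\ref{prop:search}.

\appendix

\section{Extension to general noise levels}\label{app:sigma}

Suppose that the noise is $\sigma^2$-sub-Gaussian with $\sigma$ known. The algorithms then use $s=\sigma/(6\epsilon_i)$, and the factor $\epsilon_i^{-2}$ in the cost of phase $i$ becomes $1+\sigma^2\epsilon_i^{-2}$. Summing over phases as in \eqref{eq:sum} below, all our upper bounds on the number of samples hold with $1/\epsilon^2$ replaced by $\sigma^2/\epsilon^2+\log^2(1/\epsilon)$. The lower bounds hold with $\sigma^2/\epsilon^2$, because the Kullback--Leibler divergences are divided by $\sigma^2$.

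The univariate sample complexity is thus determined whenever $\sigma\geq\epsilon\log(1/\epsilon)$. We do not treat smaller noise levels.

\section{Proof of Theorems~\ref{thm:uni} and~\ref{thm:adapt}}\label{app:uni}

We begin with the lower bound. Steps 1 to 4 of the upper bound are written for general $d$, and are used again in the next two sections.

\subsection{Lower bound}

The next lemma combines the two Fano-type arguments that \citet{cheshire} use for their concave and unstructured problems.

\begin{lemma}\label{lem:fano}
Let $n\geq2$ and let $I_1,\dots,I_r$ partition $[0,1]$. Let $(f_\theta)_{\theta\in[n]^r}$ be functions such that the restriction of $f_\theta$ to $I_l$ depends only on $\theta_l$, and
\[
2\epsilon<\|f_\theta-f_{\theta'}\|\leq3\epsilon\qquad\text{for all }\theta\neq\theta'.
\]
If a strategy with budget $T$ is $(\epsilon,\delta)$-correct on this family, then $T\geq r\log(nr/\delta)/(36\epsilon^2)$.
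\end{lemma}

\begin{proof}
Let $\hat\theta$ index a member of the family closest to $\hat f$. Then $\PP_\theta(\hat\theta=\theta)\geq1-\delta\geq3/4$. We use the data processing inequality, the joint convexity of the Bernoulli divergence $\kl$, and the bound $\kl(p,q)\geq p\log(1/q)-\log2$. Under Gaussian noise, a sample at a point where two members differ adds at most $9\epsilon^2/2$ to their divergence. Other samples add nothing.

For $\theta\in\{1,2\}^r$, let $\theta^l$ be $\theta$ with coordinate $l$ switched, and let $T_l$ count the samples in $I_l$. Then
\[
\kl\big(\PP_\theta(\hat\theta=\theta),\PP_{\theta^l}(\hat\theta=\theta)\big)\leq\tfrac92\epsilon^2\,\EE_\theta T_l .
\]
Average over $\theta$ and $l$. The average of $\PP_{\theta^l}(\hat\theta=\theta)$ equals that of $\PP_\theta(\hat\theta=\theta^l)$, which is at most $\delta/r$. As $r/\delta\geq4$,
\[
\frac{9\epsilon^2T}{2r}\geq\frac34\log\frac r\delta-\log2\geq\frac14\log\frac r\delta .
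\]
So $r\log(r/\delta)\leq18\epsilon^2T$, and in particular $\log2\leq9\epsilon^2T$.

Now fix $\theta^0$ and average the inequality $\kl\big(\PP_\theta(\hat\theta=\theta),\PP_{\theta^0}(\hat\theta=\theta)\big)\leq\frac92\epsilon^2T$ over $\theta\in[n]^r$. The second argument averages to $n^{-r}$, so $\frac34r\log n\leq\frac92\epsilon^2T+\log2$. Hence $r\log n\leq18\epsilon^2T$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proposition}\label{prop:lower}
For $k\geq2$ and $\epsilon\leq1/(12k^2)$,
\[
T^*(\cF_{1,k},\epsilon,\delta)\geq\frac{k}{324\,\epsilon^2}\Big(\log\frac k\delta+\loglog\frac1\epsilon\Big).
\]
\end{proposition}

\begin{proof}
Let $r=\lfloor k/2\rfloor$ and $n=1+\lfloor\log_4(1/(12\epsilon r^2))\rfloor$. The assumption gives $n\geq2$. Cut $[0,1]$ into $r$ equal intervals $I_l$, and let $b$ interpolate $1/2+x^2/4$ linearly between their endpoints. The slopes of $b$ lie in $[0,1/2]$ and increase by $1/(2r)$ at each knot.

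Define functions on $[0,1]$ by $\tau_n=0$ and
\[
\tau_j(u)=\min\Big(\frac{u}{4^{-j}},\frac{1-u}{1-4^{-j}}\Big),\qquad1\leq j<n .
\]
For $\theta\in[n]^r$ and $x\in I_l$, set $f_\theta(x)=b(x)-3\epsilon\,\tau_{\theta_l}(rx-l+1)$.

The perturbation is convex on $I_l$ and vanishes at its endpoints. Its slopes are at most $3\epsilon r4^{n-1}\leq1/(4r)$ in absolute value. So $f_\theta$ is still convex at the knots, and $f_\theta\in\cF_{1,k}$.

The $\tau_j$ take values in $[0,1]$. For $j<j'$ we have $\tau_j(4^{-j})=1$ and $\tau_{j'}(4^{-j})\leq1/4$. Thus distinct members of the family are at distance between $9\epsilon/4$ and $3\epsilon$, and Lemma~\ref{lem:fano} applies.

Finally, $\log(1/\epsilon)\leq n\log4+\log(12r^2)\leq4nr\leq nr/\delta$. Also $k\leq3r$, so $k/\delta\leq(nr/\delta)^2$. Therefore $k\big(\log(k/\delta)+\loglog(1/\epsilon)\big)\leq9r\log(nr/\delta)$.
\end{proof}

\begin{remark}\label{rem:local}
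In our notation, the lower bound of \citet{simchowitz} reads as follows. Let $N(f,3\epsilon)\geq2$. From left to right, cut off intervals on which the largest gap between $f$ and its chord is exactly $3\epsilon$. This gives $r\geq N(f,3\epsilon)-1$ intervals. Replacing $f$ by its chord on any subset of them yields $2^r$ convex functions, to which Lemma~\ref{lem:fano} applies with $n=2$.

Moreover $N(f,\epsilon)\leq CN(f,3\epsilon)$. Indeed, on each piece of a $3\epsilon$-approximation the error is convex with oscillation at most $6\epsilon$. A bounded number of cuts reduces this oscillation to $\epsilon$, and we may interpolate $f$ at the cuts.
\end{remark}

\subsection{Upper bound}

\paragraph{Step 1: Rounding to the log-set.}

\begin{definition}
Let $\Lambda\geq4$. A concave function $\varphi:\Delta\to[0,1]$ is \emph{$(k,\Lambda)$-simple} if there are affine functions $\ell_1,\dots,\ell_k$, each at most $\Lambda$ on $\Delta$, such that $\varphi\leq\min_j\ell_j\leq\varphi+\eta$ on $\Delta$.
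\end{definition}

\begin{lemma}\label{lem:round}
If $\varphi$ is $(k,\Lambda)$-simple, then some $k$-candidate $\psi^*$ satisfies
\[
\|\psi^*-\varphi\|\leq3\eta\qquad\text{and}\qquad\log(1/\pi(\psi^*))\leq Ck\loglog\Lambda.
\]
\end{lemma}

\begin{proof}
Since $\ell_j\geq\varphi\geq0$, the values of $\ell_j$ at the vertices lie in $[0,\Lambda]$. Round each of them up to $\mathcal S$, and let $\ell_j'$ be the resulting affine function. The inequalities $\ell_j\leq\ell_j'\leq(1+\eta)\ell_j+\eta$ hold at the vertices, hence on $\Delta$.

Let $\psi^*=\min(1,\ell_1',\dots,\ell_k')$, so that $\psi^*\geq\varphi$. At a point $x$, put $u=\min_j\ell_j(x)$. If $u\geq1$ then $\psi^*(x)\leq u$, and otherwise $\psi^*(x)\leq u+2\eta$. In both cases $\psi^*(x)\leq\varphi(x)+3\eta$. Each of the $k(d+1)$ exponents is at most $C\log\Lambda$, which gives the bound on the weight.
\end{proof}

As for approximate Pareto sets \citep{py}, geometric rounding works here because all terms are non-negative and nothing cancels.

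\paragraph{Step 2: Check sets.}

\begin{lemma}\label{lem:mesh}
Let $\bar\psi$ be the mean of a probability distribution on the $k$-candidates. Then $\bar\psi$ has a check set with at most $C(k\log2k)^d$ points.
\end{lemma}

\begin{proof}
The function $\bar\psi$ is continuous, being a uniformly convergent sum of continuous functions. We use two standard facts.

First, $H$ affine functions on $\mathbb R^d$ produce at most $\sum_{j\leq d}2^j\binom Hj\leq(2H+1)^d$ sign vectors in $\{-,0,+\}^H$.

Second, suppose that a class of events induces at most $P$ patterns on any $n$ points. Then, for $n$ independent draws, the expected largest difference between empirical frequency and probability is at most $2\sqrt{2\log(2P)/n}$. This is the Vapnik--Chervonenkis inequality; see \citet[Section 3]{boucheron}.

Draw independent pairs $(\psi^{(m)},u_m)$, $m\leq n$, where $\psi^{(m)}$ has the given distribution and $u_m$ is independent and uniform on $[0,1)$. For each $x\in\Delta$, the event $\psi^{(m)}(x)>u_m$ has probability $\bar\psi(x)$. It is determined by the signs at $x$ of the $k$ affine functions $\ell^{(m)}_j-u_m$. So these events, indexed by $x$, induce at most $(2nk+1)^d$ patterns. For $n=\lceil C\log2k\rceil$, some realisation therefore satisfies
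\[
\sup_{x\in\Delta}\Big|\bar\psi(x)-\frac1n\sum_{m=1}^n\mathbf 1\{\psi^{(m)}(x)>u_m\}\Big|\leq\frac\eta2 .
\]
Cut $\Delta$ by the hyperplanes $\{\ell^{(m)}_j=u_m\}$, ignoring constant functions. The sum is constant on the interior of each cell. By continuity, $\bar\psi$ has oscillation at most $\eta$ on each cell.

The cells and their vertices are faces of an arrangement of at most $nk+d+1$ hyperplanes, counting those that bound $\Delta$. The first fact bounds their number.
\end{proof}

\begin{lemma}\label{lem:check}
If $\varphi$ is concave and $|\varphi-\psi|\leq6\eta$ on a check set for $\psi$, then $|\varphi-\psi|\leq1/12$ on $\Delta$.
\end{lemma}

\begin{proof}
Let $P$ be a cell, $z$ its centroid and $a=\psi(z)$. At the vertices of $P$ we have $\varphi\geq a-7\eta$. By concavity this holds on all of $P$.

For $x\in P$, the point $y=z+(z-x)/d$ lies in $P$. This is the Minkowski--Radon theorem, which states that $-K\subset dK$ for a convex body $K\subset\mathbb R^d$ with centroid $0$ \citep{bonnesen}. Since $z=(x+dy)/(d+1)$,
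\[
\varphi(x)\leq(d+1)\varphi(z)-d\varphi(y)\leq(d+1)(a+6\eta)-d(a-7\eta)=a+(13d+6)\eta .
\]
As $|\psi(x)-a|\leq\eta$, we get $|\varphi(x)-\psi(x)|\leq(13d+7)\eta\leq20d\eta=1/12$.
\end{proof}

\paragraph{Step 3: The local problem.}

\begin{proposition}\label{prop:search}
There is a constant $C_0$, depending only on $d$, with the following property. Run \search{} with parameters $k,\beta$ on a concave $\varphi:\Delta\to[0,1]$. With probability at least $1-\beta$, both of the following hold.
\begin{enumerate}
\item[(i)] If it stops, its output is within $1/12$ of $\varphi$.
\item[(ii)] If $\varphi$ is $(k,\Lambda)$-simple, it stops within $t(k,\Lambda,\beta):=\lceil C_0(k\loglog\Lambda+\log(1/\beta))\rceil$ rounds.
\end{enumerate}
Each round uses at most $C(1+s^2)k^d\log^{d+1}(2k)$ samples.
\end{proposition}

\begin{proof}
The cost of a round follows from Lemma~\ref{lem:mesh}.

Call round $t$ \emph{good} if $|\hat\varphi-\varphi|\leq\eta$ on $X_t$, and \emph{bad} otherwise. By the sub-Gaussian tail bound and a union bound over $X_t$, a round is bad with conditional probability at most $\eta/16$. Let $B_t$ count the bad rounds up to $t$. Since $1+(e-1)\eta/16\leq e^{\eta/8}$, the process $\exp(B_t-\eta t/8)$ is a non-negative supermartingale. By the maximal inequality, with probability at least $1-\beta$,
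\begin{equation}\label{eq:bad}
B_t\leq\eta t/8+\log(1/\beta)\qquad\text{for all }t.
\end{equation}
We work on this event.

(i) When the algorithm stops, the list has more than $2B_t$ entries. So more than half of them come from good rounds. For such an entry, $|\varphi-\psi_t|\leq6\eta$ on $X_t$, and Lemma~\ref{lem:check} gives $\|\varphi-\psi_t\|\leq1/12$. The pointwise median satisfies the same bound.

(ii) Consider a correction at $x$, in a good or a bad round. Let $q$ be the fraction of the total weight carried by the candidates that are halved. All values lie in $[0,1]$, so
\[
5\eta<|\psi_t(x)-\hat\varphi(x)|\leq4\eta+q .
\]
Thus every correction multiplies the total weight by at most $1-\eta/2$.

The candidate $\psi^*$ of Lemma~\ref{lem:round} is never halved in a good round, because there $|\psi^*(x)-\hat\varphi(x)|\leq4\eta$. If $A_t$ counts the corrections up to $t$, it follows that $2^{-B_t}\pi(\psi^*)\leq(1-\eta/2)^{A_t}$. With \eqref{eq:bad}, this gives
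\[
A_t\leq\frac t4+\frac2\eta\log\frac1{\beta\,\pi(\psi^*)} .
\]
The list has $t-A_t$ entries. So the stopping condition holds as soon as
\[
\frac t4>\frac2\eta\log\frac1{\beta\,\pi(\psi^*)}+2\log\frac1\beta .
\]
The bound on $\pi(\psi^*)$ in Lemma~\ref{lem:round} completes the proof.
\end{proof}

\begin{proposition}\label{prop:refine}
Let $\varphi$ be $(k,\Lambda)$-simple. With probability at least $1-\beta$, \refine{} returns a function within $1/12$ of $\varphi$ and uses at most $C(1+s^2)k^{d+3}\big(\loglog\Lambda+\log(1/\beta)\big)$ samples.
\end{proposition}

\begin{proof}
The confidence parameters of the copies sum to $\beta$. So with probability at least $1-\beta$, the conclusions of Proposition~\ref{prop:search} hold for all copies. By (i), whichever copy stops first is accurate. By (ii) applied to copy $k$, some copy stops by time $W=Ck^{d+3}(\loglog\Lambda+\log(1/\beta))$. The number of samples used up to that time is at most
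\[
\sum_{j\geq1}\frac{W}{j^{d+2}}\;C(1+s^2)j^d\log^{d+1}(2j)\leq C(1+s^2)W .\qedhere
\]
\end{proof}

\paragraph{Step 4: Summing over phases.}

Suppose that $i<M$ and $\|f_i-f\|\leq\epsilon_i$. Since $\epsilon_i>\epsilon$, the function $g_i$ exists and has at most $N(f,\epsilon)$ pieces. Also $\|g_i-f\|\leq3\epsilon_i$. So on each simplex, the function \eqref{eq:phi} is concave with values in $[0,1]$. If every output $\tilde\varphi$ is within $1/12$ of $\varphi$, then $\|f_{i+1}-f\|\leq6\epsilon_i/12=\epsilon_{i+1}$.

Given $A,B\geq0$, say that phase $i$ \emph{succeeds} if it ends with $\|f_{i+1}-f\|\leq\epsilon_{i+1}$ and uses at most $A\epsilon_i^{-2}(B+\log(1/\delta_i))$ samples.

\begin{lemma}\label{lem:phases}
Consider \acr{} or \bacr{}. Suppose that, whenever $\|f_i-f\|\leq\epsilon_i$, phase $i$ succeeds with conditional probability at least $1-\delta_i$. Let $T_0=CA\epsilon^{-2}(B+\log(1/\delta))$, with $C$ large enough.
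\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, the algorithm uses at most $T_0$ samples and $\|\hat f-f\|\leq\epsilon$.
\item[(ii)] With any fixed budget $T\geq T_0$, we have $\EE\|\hat f-f\|\leq4\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|f_0-f\|\leq\epsilon_0$ and $\sum_{i<M}\delta_i\leq\delta$. Since $\epsilon_{M-j}>2^{j-1}\epsilon$ for $1\leq j\leq M$,
\begin{equation}\label{eq:sum}
\sum_{i<M}\frac{A}{\epsilon_i^2}\Big(B+\log\frac1{\delta_i}\Big)\leq\frac A{\epsilon^2}\sum_{j\geq1}4^{1-j}\Big(B+\log\frac1\delta+j\log4\Big)\leq T_0 .
\end{equation}
This proves (i).

Every output $\tilde\varphi$ takes values in $[0,1]$. So every completed phase, successful or not, satisfies
\[
\|f_{i+1}-f_i\|\leq\|f_{i+1}-g_i\|+\|g_i-f_i\|\leq5\epsilon_i.
\]
Suppose that $i$ is the first phase that would not succeed with an unlimited budget. This has probability at most $\delta_i$. By \eqref{eq:sum}, $f_i$ is completed within the budget, so the output is some $f_j$ with $j\geq i$. Its error is at most $\epsilon_i+5\sum_{l\geq i}\epsilon_l\leq11\epsilon_i$. Therefore
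\[
\EE\|\hat f-f\|\leq\epsilon_M+11\sum_{i<M}\delta_i\epsilon_i\leq(1+11\delta)\epsilon_M\leq4\epsilon .\qedhere
\]
\end{proof}

\paragraph{Step 5: The univariate case.}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Here $\eta=1/240$. Let $g$ be convex and $G$-Lipschitz with $\|f-g\|\leq\eta\epsilon$. Suppose that $\|f_i-f\|\leq\epsilon_i$, and let $\Delta$ be one of the $S_i\leq N$ intervals of phase $i$. We claim that $\varphi$ is $(k_1,2G/\epsilon)$-simple on $\Delta$, where $k_1=12/\eta$.

The function $\psi=(g_i+3\epsilon_i+\eta\epsilon-g)/(6\epsilon_i)$ is concave on $\Delta$ and satisfies $\varphi\leq\psi\leq\varphi+\eta/3$. It is unimodal with values in $[0,2]$. So $\Delta$ can be cut into at most $k_1$ subintervals on which $\psi$ has oscillation at most $\eta/3$.

Let $\ell$ be a supporting line of $\psi$ at the midpoint of such a subinterval $I$. Then $\ell\geq\psi$ on $\Delta$. The values of $\ell$ at the two ends of $I$ are at least $\min_I\psi$, and their average is at most $\max_I\psi$. Hence on $I$,
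\[
\ell\leq2\max_I\psi-\min_I\psi\leq\psi+2\eta/3\leq\varphi+\eta .
\]
Moreover $\ell=(g_i+3\epsilon_i+\eta\epsilon-a)/(6\epsilon_i)$ on $\Delta$, where $a$ is a supporting line of $g$. We have $a\geq-1-G$ and $g_i+3\epsilon_i+\eta\epsilon\leq5$. So $\ell\leq(6+G)/(6\epsilon)\leq2G/\epsilon$ on $\Delta$, and the claim follows.

Apply Proposition~\ref{prop:refine} to each of the $S_i$ intervals. The assumption of Lemma~\ref{lem:phases} then holds with $A=CN$ and $B=\log N+\loglog(G/\epsilon)$. Part (i) of that lemma is the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
On $\cF_{1,k}$ we have $N\leq k$ and $G=1$. The first statement follows from Theorem~\ref{thm:adapt} and Proposition~\ref{prop:lower}.

Let $\rho^2=k(\log k+\loglog T)/T$. For the upper bound on $R_T^*$, take $\delta=1/4$ and $\epsilon=C_1\rho$ with $C_1$ large. If $\epsilon>1/4$, return $f_0$. Otherwise $1/\epsilon\leq T$, so $T_0\leq CT/C_1^2\leq T$ and Lemma~\ref{lem:phases}(ii) applies.

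For the lower bound, the condition $k^5\leq T/\log T$ gives $k^4\rho^2\leq2$ and $\rho^2\leq2T^{-2/5}$. Take $\epsilon=c_1\rho$ with $c_1\leq1/17$. Then $\epsilon\leq1/(12k^2)$ and $\loglog(1/\epsilon)\geq\loglog T-\log5$. Proposition~\ref{prop:lower} gives $T^*(\cF_{1,k},\epsilon,1/4)\geq cT/c_1^2$, which exceeds $T$ when $c_1$ is small. So every strategy with budget $T$ has error above $\epsilon$ with probability above $1/4$ on some $f\in\cF_{1,k}$. Hence $R_T^*(\cF_{1,k})\geq\epsilon/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\paragraph{Lower bound.} A member of $\cF_{1,k}$, viewed as a function of the first coordinate, belongs to $\cF_{d,k}$. Any strategy for $\cF_{d,k}$ thus yields one for $\cF_{1,k}$ with the same budget and no larger error. Since $\cF_{1,2}\subset\cF_{1,k}$ and $2^5\leq T/\log T$ for $T\geq200$, Theorem~\ref{thm:uni} gives $R_T^*(\cF_{d,k})\geq c\sqrt{\loglog T/T}$.

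\paragraph{Upper bound.} Let $g=\max_{j\leq k}a_j$ be the given approximation, so that $\|f-g\|\leq\eta\epsilon$. We may assume that every $a_j$ equals $g$ somewhere on the cube. Then $a_j\geq-1-G\sqrt d$ on the cube.

Suppose that $\|f_i-f\|\leq\epsilon_i$. On a simplex $\Delta$ of phase $i$, the functions
\[
\ell_j=\frac{g_i+3\epsilon_i+\eta\epsilon-a_j}{6\epsilon_i}
\]
are affine. They satisfy $\varphi\leq\min_j\ell_j\leq\varphi+\eta/3$ and $\ell_j\leq(6+G\sqrt d)/(6\epsilon)\leq2dG/\epsilon$. Hence $\varphi$ is $(k,2dG/\epsilon)$-simple.

It remains to bound $S_i$. The function $g_i$ has at most $k$ pieces, and each of its cells is a polytope with at most $k+2d$ facets. The barycentric subdivision of a cell has one simplex for each maximal chain of faces. In such a chain, each face is the intersection of the previous one with a facet, so there are at most $(k+2d)^d$ chains. Thus $S_i\leq Ck^{d+1}$.

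By Proposition~\ref{prop:refine}, the assumption of Lemma~\ref{lem:phases} holds with $A=Ck^{2d+4}$ and $B=\log k+\loglog(G/\epsilon)$. Part (i) gives the second statement of the theorem.

For $f\in\cF_{d,k}$, take $g=f$, $G=1$, $\delta=1/4$ and $\epsilon=C_{d,k}\sqrt{\loglog T/T}$, with $C_{d,k}$ large enough that $T_0\leq T$. Part (ii) gives the upper bound on $R_T^*$. If this $\epsilon$ exceeds $1/4$, return $f_0$ instead. \qed

\section{Proof of Theorem~\ref{thm:bi}}\label{app:bi}

The lower bound follows from Proposition~\ref{prop:lower} by the embedding of Appendix~\ref{app:multi}.

For the upper bound, let $f\in\cF_{2,k}$ and suppose that $\|f_i-f\|\leq\epsilon_i$. By Euler's formula, the cells of a function with $k$ pieces on the square have $O(k)$ edges and vertices in total. So $S_i\leq Ck$, and the set $V$ of vertices of the cells of $f$ has at most $Ck$ elements.

Let $\Delta$ be a triangle of the merge step. On $\Delta$, the function $\varphi$ is the minimum of the affine functions $(g_i+3\epsilon_i-a_j)/(6\epsilon_i)$, where $a_j$ ranges over the pieces of $f$ that equal $f$ somewhere. We call these the pieces of $\varphi$. As in Appendix~\ref{app:multi}, they take values in $[0,\Lambda]$ on $\Delta$, with $\Lambda=4/\epsilon$.

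Call a box \emph{easy} if it has depth $\log_2J$, or if its interior contains no point of $V$.

\begin{lemma}\label{lem:easy}
There is a universal constant $k_0$ such that $\varphi$ is $(k_0,\Lambda)$-simple on every triangle $\Delta'$ contained in an easy box.
\end{lemma}

\begin{proof}
\emph{Case 1: the box has depth $\log_2J$.} For any two points $x,y$ of the box, the barycentric coordinates in $\Delta$ satisfy $y_j\leq(1+\eta/8)x_j+\eta/(8\Lambda)$. Let $\ell$ be a piece with $\ell(x)=\varphi(x)$. Its values at the vertices of $\Delta$ lie in $[0,\Lambda]$, so
\[
\varphi(y)\leq\ell(y)\leq(1+\eta/8)\varphi(x)+3\eta/8\leq\varphi(x)+\eta/2 .
\]
Exchanging $x$ and $y$ gives $\varphi(x)\leq\varphi(y)+\eta/2$. Hence $\ell\leq\varphi+\eta$ on the box, and one piece suffices.

\emph{Case 2: the interior of the box contains no point of $V$.} On each side of $\Delta'$, the function $\varphi$ is concave with values in $[0,1]$. Choose $O(1/\eta)$ boundary points, including the corners, such that $\varphi$ has oscillation at most $\eta/3$ between consecutive ones. Let $\chi$ be the least concave function on $\Delta'$ that agrees with $\varphi$ at these points. Then $\chi\leq\varphi$ on $\Delta'$, and $\chi\geq\varphi-\eta/3$ on the boundary.

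The cells of $f$ cut $\Delta'$ into polygons whose vertices all lie on the boundary of $\Delta'$. On each polygon, $\varphi$ is affine and $\chi$ is concave. So $\chi\geq\varphi-\eta/3$ on all of $\Delta'$.

The function $\chi$ is affine on each triangle of some triangulation with vertices among the chosen points. This triangulation has $O(1/\eta)$ triangles. On each of them, take a piece $\ell$ that equals $\varphi$ at the centroid. There $\ell-\chi$ is affine, non-negative, and at most $\eta/3$ at the centroid. So it is at most $\eta$ at the three corners, and $\ell\leq\chi+\eta\leq\varphi+\eta$ on that triangle. These $O(1/\eta)$ pieces prove the claim.
\end{proof}

The confidence parameters of the calls to \search{} in phase $i$ sum to at most $\delta_i$. So with conditional probability at least $1-\delta_i$, the conclusions of Proposition~\ref{prop:search} hold for every call. On this event every output is accurate, and by Lemma~\ref{lem:easy} all calls on easy boxes stop in time. In particular the phase is completed, and $\|f_{i+1}-f\|\leq\epsilon_{i+1}$.

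Boxes of the same depth have disjoint interiors, also across different triangles. So at each depth at most $|V|$ boxes are not easy. Since $J\leq C\log(1/\epsilon)$, the number of calls is at most
\[
4\big(S_i+8|V|\log_2J\big)\leq Ck\loglog(1/\epsilon).
\]
Each call therefore uses at most $C\epsilon_i^{-2}\big(\loglog(1/\epsilon)+\log(k/\delta_i)\big)$ samples. Lemma~\ref{lem:phases}(i), with $A=Ck\loglog(1/\epsilon)$ and $B=\log k+\loglog(1/\epsilon)$, finishes the proof. \qed

\section{Supplementary discussion}\label{app:disc}

\subsection{Comparison with the earlier upper bound}

In \citet{simchowitz}, $\omega(x)$ is the least $t\leq\min(x,1-x)$ such that $\frac12(f(x-t)+f(x+t))-f(x)\geq\epsilon$. It is defined on an interval $[t_{\rm left},1-t_{\rm right}]$ containing $1/2$, and
\[
\Lavg=1+\int_{t_{\rm left}}^{1-t_{\rm right}}\frac{dx}{\omega(x)} .
\]
Their noiseless algorithm builds an $O(\epsilon)$-accurate interpolant with $O(\Lavg)$ knots, so $N(f,C\epsilon)\leq C\Lavg$.

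Replacing $f$ by its chords on $[0,t_{\rm left}]$ and $[1-t_{\rm right},1]$ changes it by at most $2\epsilon$, and leaves slopes of size at most $1/\min(t_{\rm left},t_{\rm right})$. Since $\omega(x)\leq\min(x,1-x)$, this gives $\log G(f,2\epsilon)\leq\Lavg$.

Thus, up to a constant change of accuracy, the bound of Theorem~\ref{thm:adapt} is at most a constant times \eqref{eq:old} with the leading $\Lavg$ replaced by $N$.

\subsection{Limitations}

We count samples only. The algorithms maintain weights on a countable set and solve exact minimisation problems in the merge step, and we make no claim about their running time. The constants are large.

The dependence on $k$ is sharp for $d=1$, and sharp up to a factor $\loglog(1/\epsilon)$ for $d=2$. For $d\geq3$ we determine the dependence on $\epsilon$ and $T$, but not the optimal power of $k$.

\end{document}
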